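# Instance-Optimal Guided Transfer Learning for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Risk bounds for transfer learning in sparse regression are usually expressed through the size of the contrast between target and source. This paper replaces that size by the Bayes risk of a Gaussian denoising problem whose prior is the joint empirical distribution of the target and source coefficients. One estimator attains this risk under unknown, unequal covariance matrices, up to constant factors in risk and noise level and an additive term that counts distinct coefficient patterns. For sparse models it runs in polynomial time. A lower bound of the same form holds over the coordinate permutations of every single parameter. The estimator keeps the rate of Guided Trans-Lasso and of Oracle Trans-Lasso, and improves it by polynomial factors on explicit classes.

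**Keywords** Transfer Learning; Instance Optimality; Compound Decisions; High-Dimensional Linear Regression

## 1 Introduction

A large source sample can improve a regression fitted on a small target sample. For an $s$-sparse target $\beta^{(0)}\in\mathbb R^p$ and a contrast $\delta=\beta^{(0)}-\beta^{(1)}$ with $\|\delta\|_1\le h$, Li et al. (2022) established the benchmark rate

$$\frac{s\log p}{n_0+n_1}+\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2. \tag{1}$$

Qu (n.d.) proposed Guided Transfer Learning (GTL), in which initial estimators set a separate penalty for each coordinate of $\delta$. Theorem 3 of that paper gives (1) with $h$ multiplied by functions of the weights and by a covariance-heterogeneity factor $C_\Sigma\ge1$. It requires $C_\Sigma h\lesssim s\sqrt{\log p/n_0}$. Since the weights there are bounded below, the bound is never of smaller order than (1).

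Other work follows two lines. The first keeps the contrast as the measure of similarity. Li et al. (2024) and He et al. (2024a) remove $C_\Sigma$, and He et al. (2024b) approach an oracle that knows which contrasts vanish. The second line exploits another specified relation: a linear combination of sources (Lin et al., 2024), equal values at different coordinates [1], or shared relevant features [2].

This paper asks for one estimator that exploits whichever coordinate-wise relation is present. The benchmark comes from compound decision theory (Robbins, 1951; Jiang & Zhang, 2009), which Zhao (2021) extended to normal means with an auxiliary sequence. Han & Zhang (2026) treat correlated sequences, and Fan et al. (2026) study empirical Bayes for a single regression. The obstacle here is that a regression with $p\ge n_0$ and unknown covariance does not supply an unbiased Gaussian observation of each coefficient.

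There are three contributions. First, Theorem 1 bounds the risk at each parameter by the compound Bayes risk plus a pattern count, and also recovers the rate in Qu's Theorem 3. Second, Theorem 2 gives a lower bound at each parameter. Unlike the comparisons of separable and permutation-invariant oracles in Greenshtein & Ritov (2009) and Liang & Han (2025), it loses constants but has no additive error and no restriction on the coefficients. Third, Corollary 2 derives rates polynomially smaller than (1).

Several ingredients are borrowed. The reweighted Lasso is the local linear approximation (Zou & Li, 2008) of the minimax concave penalty (Zhang, 2010). The random grid is the layered coupling of Wilson (2000). Grouping coefficients by a pilot estimate appears in Ke et al. (2015), and learning a Bayes rule by regression on held-out data in Ignatiadis et al. (2023).

Section 2 describes the method and Section 3 states the results. All proofs are in the appendix.

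## 2 Methodology

### 2.1. Model

We observe independent samples

$$y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)}\in\mathbb R^{n_k},\qquad k=0,\dots,K,$$

where $k=0$ is the target and $K\ge1$ is fixed. Write $\beta=\beta^{(0)}$, and let $\theta$ be the matrix with rows $\theta_j=(\beta_j^{(0)},\dots,\beta_j^{(K)})$. Unmarked norms are Euclidean. For a known constant $M\ge1$, assume:

*(A1)* The rows of $X^{(k)}$ are i.i.d. $N(0,\Sigma^{(k)})$, where $\Sigma^{(k)}$ is unknown and has eigenvalues in $[1/M,M]$.

*(A2)* Within each sample the errors are i.i.d., independent of the design, and $\mathbb E e^{u\epsilon_i^{(k)}}\le e^{Mu^2}$ for all $u$.

*(A3)* $\|\beta\|\le M$, $p\ge2$, and $A_0\log p\le n_k\le p$ for all $k$.

The bound on $\|\beta\|$ corresponds to the bounded response variance in Li et al. (2022). A tuning constant $A$ is taken large in terms of $(M,K)$, and then $A_0$ is taken large. The constants $c,C$ and those hidden in $\lesssim$ depend only on $(M,K)$.

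### 2.2. Grouped Guided Trans-Lasso

The method groups features whose initial estimates look alike in every study, and fits one target coefficient per group. Let $Z^{(k)}$, $k\ge1$, be initial estimators from the sources. Split the target sample into three folds of size $n=\lfloor n_0/3\rfloor$. Put

$$a=1/100,\quad \gamma=8M,\quad \lambda_0=A\sqrt{\log p/n},\quad \lambda_k=A\sqrt{\log p/n_k}\quad(k\ge1).$$

A *random grid of scale* $t$ divides $\mathbb R$ into intervals of length $2t\chi$, with a uniformly random shift, where $\chi^2$ is chi-squared with three degrees of freedom. Let $Q(x)$ be the midpoint of the interval containing $x$. At scale $\infty$, $Q$ is constant. For a partition $\mathcal P$ of $\{1,\dots,p\}$, let $V(\mathcal P)$ be the space of vectors that are constant on its groups.

A *tuning* consists of an offset $o\in\mathbb R^p$ and levels $\ell\in[0,2\log p]^p$ with $\sum_je^{-\ell_j}\le an$. Put $\ell(T)=\sum_{j\in T}\ell_j$, and call $T$ *light* if $\ell(T)\le an$. With $\tau_j=\sqrt{A\ell_j/n}$ and $w_j(b)=(\tau_j-|b_j|/\gamma)_+$, iterate on fold 1 from $b^0=0$:

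$$b^{i+1}=\arg\min_b\Big\{\frac1{2n}\|y-X(o+b)\|^2+\sum_jw_j(b^i)|b_j|\Big\}. \tag{2}$$

Ties are broken by minimum norm. After $J=\lceil\log_2n\rceil$ steps, set $Z^{(0)}=o+b^J$ if $\operatorname{supp}b^J$ is light, and $Z^{(0)}=o$ otherwise.

**Algorithm 1: Grouped Guided Trans-Lasso**

**Input:** the data, the estimators $Z^{(k)}$, and a menu of tunings with prices $\Gamma$ (Section 2.4).

**Output:** $\hat\beta$.

1. For each $t=(t_0,\dots,t_K)$ with entries in $\{2^i:i\in\mathbb Z,\ |i|\le\log_2p\}\cup\{\infty\}$, draw independent grids $Q_0,\dots,Q_K$ of these scales. Let $\mathcal P$ group the features by the value of $(Q_k(Z_j^{(k)}))_{k\ge1}$.
2. For each tuning in the menu, compute $Z^{(0)}$ and refine $\mathcal P$ to $\mathcal P'$ by the value of $Q_0(Z^{(0)}_j)$. Least squares over $V(\mathcal P')$ on fold 2 gives a candidate. Discard it if $|\mathcal P|>an$ or $\Gamma>an$.
3. Add a default candidate of price $0$. It is the Lasso on source 1 with penalty $\lambda_1$, plus the Lasso with penalty $\lambda_0$ fitted to its residuals on fold 1 (Bastani, 2021; Li et al., 2022).
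4. Select the candidate $\hat b$ minimizing $\|y-Xb\|^2+A\Gamma(b)$ on fold 3. Return its projection $\hat\beta$ on the ball of radius $M$.

### 2.3. Initial Estimators

In place of zero-consistency, only a marginal tail bound is required. The errors may be arbitrarily dependent across coordinates.

**Definition 1** *(guide)* A statistic $Z^{(k)}$ of sample $k$ is a guide of accuracy $\rho_k\in[n_k^{-1/2},\infty]$ if some event $\mathcal E_k$ of that sample has probability at least $1-1/p$ and

$$\max_j\mathbb E\big[1_{\mathcal E_k}\exp\{(Z_j^{(k)}-\beta_j^{(k)})^2/\rho_k^2\}\big]\le2.$$

One choice is the debiased Lasso of Javanmard & Montanari (2014). On sample $k$, let $b$ be the Lasso with penalty $\lambda_k$ and $\hat\Sigma=X^\top X/n_k$. Let $m_j$ minimize $m^\top\hat\Sigma m$ subject to $\|\hat\Sigma m-e_j\|_\infty\le\lambda_k$, with $m_j=0$ if this is infeasible. Set $Z^{(k)}_j=b_j+m_j^\top X^\top(y-Xb)/n_k$.

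**Lemma 1** Assume *(A1)-(A3)*.

(a) If $\kappa_k=\lambda_k\sum_j(|\beta_j^{(k)}|\wedge\lambda_k)\le c$, the debiased Lasso has accuracy $C(n_k^{-1/2}+\kappa_k)$.

(b) Suppose $\|\beta^{(k)}\|\le M$ and all nonzero $|\beta^{(k)}_j|$ exceed $C\sqrt{\log p/n_k}$. Then (2), run on sample $k$ with $n=n_k$, $o=0$ and $\ell_j=\log p$, has accuracy $Cn_k^{-1/2}$.

In particular, (a) gives root-$n_k$ accuracy whenever $\|\beta^{(k)}\|_0\log p\lesssim\sqrt{n_k}$. The algorithm does not need to know $\rho_k$.

### 2.4. Implementation

Let $q=\lfloor an/(2K)\rfloor\asymp n_0$. Let $F$ be the union over $k\ge1$ of the indices of the $q$ largest $|Z_j^{(k)}|$. The *basic menu* has one tuning, of price $3\log p$:

$$o=0,\qquad \ell_j=\ell_*1\{j\notin F\},\qquad \ell_*=\log\frac{2p}{an}.$$

Given the guides, it needs $O(\log n_0)$ Lasso fits and $O(\log^{K+1}p)$ least squares fits. The whole procedure therefore runs in polynomial time.

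The *extended menu* adds all tunings that are constant on the groups of $\mathcal P$, with integer levels and offsets in $p^{-1}\mathbb Z\cap[-M-1,M+1]$. There are at most $p^{3|\mathcal P|}$ of them, and each has price $3(1+|\mathcal P|)\log p$. This version does not run in polynomial time.

## 3 Non-Asymptotic Analysis

For $\eta\in(0,\infty]^{K+1}$ and independent standard normal $g_0,\dots,g_K$, define

$$R(\eta)=\inf_f\sum_{j=1}^p\mathbb E\Big[f\big(\beta_j^{(0)}+\eta_0g_0,\dots,\beta_j^{(K)}+\eta_Kg_K\big)-\beta_j\Big]^2 .$$

The infimum is over all measurable $f$, and arguments with $\eta_k=\infty$ are omitted. Thus $R(\eta)/p$ is the Bayes risk when the prior is the empirical distribution of the rows $\theta_j$. It is nondecreasing in each $\eta_k$.

With $d$ the number of finite entries of $\eta$, define the pattern count

$$D(\eta)=\min\sum_G\{\log(e|G|)\}^{d/2}.$$

The minimum is over partitions into groups $G$ within which $|\beta_i^{(k)}-\beta_j^{(k)}|\le\eta_k$ for all $k$. For $K=1$, $D$ is at most $N\log(ep)$ if the rows form $N$ such groups. It is also at most $\log(ep)$ plus the number of nonzero rows.

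### 3.1. Rate of Convergence

Put $\rho_0=n_0^{-1/2}$. Call $\eta$ *admissible* if $\eta_k\in[\rho_k,1]\cup\{\infty\}$ for every $k$. The basic menu uses one sparsity condition:

*(A4)* $\|\beta\|_0\le p/2$, and $\#\{j:|\beta_j^{(k)}|>\eta_k\}\le q/2$ for each $k\ge1$.

**Theorem 1** *(convergence rate)* Assume *(A1)-(A3)*.

(i) With either menu, for every admissible $\eta$ that satisfies *(A4)* or has $\eta_0=\infty$,

$$\mathbb E\|\hat\beta-\beta\|^2\lesssim R(C\eta)+\frac{D(\eta)+\log p}{n_0}.$$

(ii) With the extended menu, for every admissible $\eta$,

$$\mathbb E\|\hat\beta-\beta\|^2\lesssim R(C\eta)+\frac{D(\eta)\log p}{n_0}.$$

(iii) Let $\|\beta\|_0\le s$, $n_0\le Mn_1$ and $H=\sum_j(|\delta_j|\wedge\sqrt{\log p/n_0})$. Suppose $s\log p/n_1+H\sqrt{\log p/n_0}\le c$. With either menu, with probability at least $1-1/p$,

$$\frac{\|X^{(0)}(\hat\beta-\beta)\|^2}{n_0}\vee\|\hat\beta-\beta\|^2\lesssim\frac{s\log p}{n_0+n_1}+H\sqrt{\frac{\log p}{n_0}}\wedge H^2 .$$

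Parts (i) and (ii) are the new results. They assume no similarity between the studies, and hold for the best $\eta$ without knowledge of it. Part (iii) shows that the known guarantee is kept. Since $H\le h$, it gives the rate of Qu's Theorem 3 over that theorem's range of $h$, without $C_\Sigma$ or the weights.

### 3.2. Minimax Optimality

For a permutation $\pi$, let $\theta^\pi$ have $\theta_i$ as its row $\pi(i)$, and let $\beta^\pi$ be its target column. Define

$$\mathfrak M(\theta;n_0,\dots,n_K)=\inf_{\tilde\beta}\max_\pi\mathbb E_{\theta^\pi}\|\tilde\beta-\beta^\pi\|^2 .$$

Here the estimator may know all the covariances and the whole list of rows, lacking only their order. Put $\nu=(n_0^{-1/2},\dots,n_K^{-1/2})$.

**Theorem 2** *(lower bound at every parameter)* Assume *(A1)-(A2)*, with Gaussian errors of variance at least $1/M$.

(i) For every $\theta$, every $p$ and all sample sizes,

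$$\mathfrak M(\theta;n_0,\dots,n_K)\ge\frac14\Big(\frac35\Big)^{K+1}R\Big(\frac{\nu}{5M}\Big).$$

(ii) For any $L>0$ and integer $1\le N\le n_0\wedge p$, there is a class of parameters with $\|\beta\|\le1$, $R(L\nu)\le1/n_0$ and $D(\nu)\le N+\{\log(ep)\}^{(K+1)/2}$ whose minimax risk is at least $cN/n_0$.

By (ii), the term $D/n_0$ cannot be dropped from Theorem 1.

**Corollary 1** *(instance optimality)* Assume *(A1)-(A3)*, errors as in Theorem 2, $\rho_k\lesssim n_k^{-1/2}$ for all $k$, and *(A4)* at $\eta=\nu$. Then the polynomial-time estimator satisfies

$$\mathbb E_\theta\|\hat\beta-\beta\|^2\lesssim\mathfrak M\big(\theta;\lfloor cn_0\rfloor,\dots,\lfloor cn_K\rfloor\big)+\frac{D(\nu)+\log p}{n_0}.$$

With the extended menu *(A4)* can be omitted, and the last term becomes $D(\nu)\log p/n_0$.

The quantity $\mathfrak M$ is at most the minimax risk of any permutation-invariant class containing $\theta$. One estimator therefore competes with all such similarity classes at once. Moreover, under identity covariances a permutation-equivariant method has risk at least $\mathfrak M$ at $\theta$ itself. This covers GTL, Oracle Trans-Lasso and the methods of He et al. (2024a,b), even if their scalar tuning parameters are chosen with knowledge of $\theta$.

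### 3.3. Achievability of Robustness

**Corollary 2** Assume *(A1)-(A3)*, let $K=1$ and $s\ge1$, and use the basic menu.

(a) *Arbitrary source.* If $\|\beta\|_0\le s\le p/2$, the risk is $O(s\log(ep/s)/n_0)$.

(b) *Shared support.* Let $\rho_1\le1$. Suppose the source has $s\le q/2$ nonzero coefficients, all of magnitude at least $C\rho_1\sqrt{\log p}$, and $\operatorname{supp}\beta\subset\operatorname{supp}\beta^{(1)}$. The risk is $O((s+\log p)/n_0)$, however large $h$ is.

(c) *Kept or dropped coefficients.* In (b), suppose the nonzero source coefficients share a value $v\ge C\sqrt{\log(es)/n_0}$, and $\beta_j\in\{0,\beta_j^{(1)}\}$ for all $j$. The risk is $O(\log p/n_0)$.

(d) *Unknown link.* Suppose the source has $s$ nonzero coefficients, all in $[s^{-1/2},2s^{-1/2}]$. Let $\beta_j=\psi(\beta_j^{(1)})$ for an unknown $M$-Lipschitz $\psi$ with $\psi(0)=0$. If $n_0\ge C\log^{5/2}p$ and $\rho_1\le s^{-1/2}(\log p/n_0)^{1/3}$, the risk is $O((\log p/n_0)^{2/3})$, however large $s$ is.

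In (c), keep half of the coefficients and take $v\asymp\sqrt{\log(es)/n_0}$. Then $h\lesssim s\sqrt{\log p/n_0}$, and (1) is at least of order $s\log(es)/n_0$. The improvement is a factor of at least $s\log(es)/\log p$. In (d), if the nonzero $|\beta_j|$ and $|\delta_j|$ are of order $s^{-1/2}$ throughout the source support, (1) does not tend to zero once $s\ge n_0$, whereas $\hat\beta$ stays consistent. There is no conflict with the minimaxity of (1), which concerns the worst parameter with given $(s,h)$.

## 4 Conclusion

The joint distribution of the coefficients gives a finer description of transfer than the size of the contrast, and it can be exploited without being known. The optimality proved here allows constant factors in risk and sample size, and the additive term in $D$. It also requires fixed $K$ and guides of root-$n_k$ accuracy. Whether Theorem 1(ii) is attainable in polynomial time remains open. No numerical study is reported.

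## REFERENCE

[1] Cross-Semantic Transfer Learning for High-Dimensional Linear Regression (2025). arXiv:2512.21689.

[2] Feature-Based Transfer Learning via Dependence-Adjusted False Negative Control (2026). arXiv:2612.29006.

[3] Bastani, H. (2021). Predicting with Proxies: Transfer Learning in High Dimension. *Management Science*, 67.

[4] Davidson, K. R., and S. J. Szarek (2001). Local Operator Theory, Random Matrices and Banach Spaces. *Handbook of the Geometry of Banach Spaces*, I.

[5] Fan, Z., Y. Shen, H. Wang, and Y. Wu (2026). Empirical Bayes Linear Regression in High Dimensions: Method of Moments and Sub-Linear Sample Complexity. arXiv:2608.16771.

[6] Greenshtein, E., and Y. Ritov (2009). Asymptotic Efficiency of Simple Decisions for the Compound Decision Problem. *IMS Lecture Notes–Monograph Series*, 57.

[7] Han, Q., and C.-H. Zhang (2026). Empirical Bayes for Correlated Gaussian Sequence Model. arXiv:2607.03596.

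[8] He, Z., Y. Sun, J. Liu, and R. Li (2024a). TransFusion: Covariate-Shift Robust Transfer Learning for High-Dimensional Regression. *AISTATS*.

[9] He, Z., Y. Sun, J. Liu, and R. Li (2024b). AdaTrans: Feature-wise and Sample-wise Adaptive Transfer Learning for High-Dimensional Regression. arXiv:2403.13565.

[10] Ignatiadis, N., S. Saha, D. L. Sun, and O. Muralidharan (2023). Empirical Bayes Mean Estimation with Nonparametric Errors via Order Statistic Regression on Replicated Data. *Journal of the American Statistical Association*, 118.

[11] Javanmard, A., and A. Montanari (2014). Confidence Intervals and Hypothesis Testing for High-Dimensional Regression. *Journal of Machine Learning Research*, 15.

[12] Jiang, W., and C.-H. Zhang (2009). General Maximum Likelihood Empirical Bayes Estimation of Normal Means. *The Annals of Statistics*, 37.

[13] Ke, Z. T., J. Fan, and Y. Wu (2015). Homogeneity Pursuit. *Journal of the American Statistical Association*, 110.

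[14] Li, S., T. T. Cai, and H. Li (2022). Transfer Learning for High-Dimensional Linear Regression: Prediction, Estimation and Minimax Optimality. *Journal of the Royal Statistical Society: Series B*, 84.

[15] Li, S., L. Zhang, T. T. Cai, and H. Li (2024). Estimation and Inference for High-Dimensional Generalized Linear Models with Knowledge Transfer. *Journal of the American Statistical Association*, 119.

[16] Liang, Y., and Y. Han (2025). Sharp Mean-Field Analysis of Permutation Mixtures and Permutation-Invariant Decisions. arXiv:2509.12584.

[17] Lin, Z., J. Zhao, F. Wang, and H. Wang (2024). Profiled Transfer Learning for High Dimensional Linear Model. arXiv:2406.00701.

[18] Qu, X. (n.d.). Guided Transfer Learning for High-Dimensional Linear Regression. Manuscript, Xiamen University.

[19] Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted Eigenvalue Properties for Correlated Gaussian Designs. *Journal of Machine Learning Research*, 11.

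[20] Robbins, H. (1951). Asymptotically Subminimax Solutions of Compound Statistical Decision Problems. *Second Berkeley Symposium*.

[21] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[22] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[23] Wilson, D. B. (2000). Layered Multishift Coupling for Use in Perfect Sampling Algorithms. *Fields Institute Communications*, 26.

[24] Zhang, C.-H. (2010). Nearly Unbiased Variable Selection Under Minimax Concave Penalty. *The Annals of Statistics*, 38.

[25] Zhao, S. D. (2021). Simultaneous Estimation of Normal Means with Side Information. arXiv:1908.06129.

[26] Zou, H., and R. Li (2008). One-Step Sparse Estimates in Nonconcave Penalized Likelihood Models. *The Annals of Statistics*, 36.

## APPENDIX

## A Technical Proofs

### A.1. Preliminaries

Three standard facts are used. In the first two, $X$ has $m$ rows distributed as in *(A1)*.

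**(F1)** Let $m\ge n$, and fix at most $e^{3an}$ subspaces of dimension at most $4an$. With probability at least $1-2e^{-an}$, every $v$ in any of them satisfies

$$\|v\|^2/(4M)\le\|Xv\|^2/m\le4M\|v\|^2 .$$

Indeed, the singular values of a standard Gaussian $m\times r$ matrix lie within $\sqrt r+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ (Davidson & Szarek, 2001). Take $u=0.3\sqrt m$ and a union bound.

**(F2)** With probability at least $1-Ce^{-cm}$, all $v$ satisfy $\|v\|^2\lesssim\|Xv\|^2/m+\|v\|_1^2\log p/m$ (Raskutti et al., 2010, Theorem 1).

**(F3)** An $L$-Lipschitz function $\Phi$ of a uniform point on the sphere of radius $r$ in $\mathbb R^n$ satisfies $\mathbb E\exp\{cn(\Phi-\mathbb E\Phi)^2/(Lr)^2\}\le2$ (Vershynin, 2018, Theorem 5.1.4).

The following Lasso bound is also of a standard kind.

**Lemma 2** Let $y=Xb^*+f+\epsilon$ have $m\ge(A_0/4)\log p$ rows, with $(X,\epsilon)$ as in *(A1)-(A2)*. Put $\lambda=A\sqrt{\log p/m}$ and $H_*=\sum_j(|b_j^*|\wedge\lambda)$. Outside an event of probability $Cp^{-2}$, if $\|f\|^2/m\le\phi$ and $\phi+\lambda H_*\le c$, the error $v$ of the Lasso with penalty $\lambda$ satisfies

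$$\lambda\|v\|_1\lesssim\phi+\lambda H_*,\qquad\|v\|^2+\|Xv\|^2/m\lesssim\phi+\lambda H_*\wedge H_*^2 .$$

*Proof.* Work on the event where (F2) holds, all columns have norm at most $2\sqrt{Mm}$, and $\|X^\top\epsilon\|_\infty/m\le\lambda/2$. Let $E=\phi+\lambda H_*$ and $T=\{j:|b_j^*|>\lambda\}$, so that $|T|\le H_*/\lambda$. Comparing the objective at the minimizer and at $b^*$ gives

$$\frac{\|Xv\|^2}{4m}+\frac\lambda2\|v\|_1\le2\lambda\|v_T\|_1+2\lambda H_*+\phi\le2\sqrt E\|v\|+2E .$$

By (F2), $\|v\|^2\lesssim\sqrt E\|v\|+E+E\|v\|^2+E^2$. As $E\le c$, we get $\|v\|^2\lesssim E$, and the display bounds $\|Xv\|^2/m+\lambda\|v\|_1$ by $CE$. This suffices if $\lambda H_*\le\phi$. Otherwise we also have $\|v\|+\|Xv\|/\sqrt m\lesssim\|v\|_1\lesssim H_*$. □

### A.2. The Guided Iteration

The next lemma separates bias from noise in (2). Its main feature is that false selections cause no bias, by symmetry.

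**Lemma 3** Fix a tuning for which $r=\beta-o$ has $\|r\|\le4M$. Fix a set $S$ on which $|r_j|\ge2\gamma\tau_j$, and put

$$W=\|r_{S^c}\|^2+\sum_{j\in S}\tau_j^2e^{-c_1nr_j^2},$$

where $c_1>0$ is a small constant. Rotating the fold-1 noise uniformly at random does not change the law of $Z^{(0)}$. After this rotation, conditionally on $(X,\|\epsilon\|)$ outside an event of probability $1/p$,

$$Z^{(0)}=\beta+\zeta+\xi,\qquad\|\zeta\|^2\lesssim W+1/n,\qquad\max_j\mathbb Ee^{cn\xi_j^2}\le2,$$

where $\zeta$ is nonrandom.

*Proof.* The iteration is invariant under $(X,\epsilon)\mapsto(OX,O\epsilon)$ for orthogonal $O$. If $O$ is independent and Haar distributed, then $OX$ has the law of $X$ and is independent of $O\epsilon$. So we may take $\epsilon$ uniform on a sphere, given its norm.

There are at most $e^{an}\prod_j(1+e^{-\ell_j})\le e^{2an}$ light sets. Each has size at most $\sum_{j\in T}(\ell_j+e^{-\ell_j})\le2an$. Condition on $\|\epsilon\|^2\le Cn$ and on (F1) for the spaces $\mathbb R^T+\operatorname{span}(r)$ with $T$ light. For large $A$, we have $\ell(S)\le n\|r\|^2/(4\gamma^2A)\le an/16$.

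The sequence $b^i$ has response $Xr+\epsilon$. Define a comparison sequence $\bar b^i$ with response $Xr_S+\epsilon$ and start $\bar b^0=r_S$, using the same weight rule off $S$ and zero weights on $S$. Both responses have squared norm at most $C_1n$, where $C_1$ does not depend on $A$.

*Supports.* Consider one weighted Lasso step, with response $y$ and $\ell(\{j:w_j<\tau_j/2\})\le an/8$. Any minimizer $b$ satisfies $\|y-Xb\|\le\|y\|$. Suppose the set $\{j\in\operatorname{supp}b:w_j\ge\tau_j/2\}$ had $\ell$-mass above $an/8$. Since each $\ell_j\le an/2$, it would contain a light $T$ with $\ell(T)>an/8$. The optimality conditions and (F1) would then give

$$\frac{Aa}{32}<\sum_{j\in T}\frac{\tau_j^2}4\le\frac{\|X_T^\top(y-Xb)\|^2}{n^2}\le4MC_1,$$

which is false for large $A$.

Hence $\ell(\operatorname{supp}b)\le an/4$, and (F1) gives $\|b\|^2\le16MC_1$. At the next step, weights below $\tau_j/2$ occur only on $S\cup\{j:|b_j|>\gamma\tau_j/2\}$. This set has mass at most $an/16+4n\|b\|^2/(\gamma^2A)\le an/8$. By induction, all iterates of both sequences have supports of mass at most $an/4$, for every $\epsilon$ on the sphere.

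*Stability.* Let $b,b'$ solve two such steps with data $(y,w)$ and $(y',w')$. Then $\Delta=b-b'$ has light support. Subtracting the optimality conditions and using monotonicity of the subdifferential of $|\cdot|$,

$$\|X\Delta\|^2/n\le\|y-y'\|\|X\Delta\|/n+\|w-w'\|\|\Delta\| .$$

With (F1) this gives

$$\|\Delta\|\le2\sqrt{M/n}\,\|y-y'\|+4M\|w-w'\|. \tag{3}$$

In particular, minimizers are unique. The weight rules are $1/(8M)$-Lipschitz, so (3) shows inductively that $b^i$ and $\bar b^i$ are $4\sqrt{M/n}$-Lipschitz in $\epsilon$. By (F3), $\xi=b^J-\mathbb Eb^J$ has the stated tails.

*Bias.* The difference $u^i=\bar b^i-r_S$ follows the comparison iteration with response $\epsilon$ and start $0$. It is therefore odd in $\epsilon$, and $\mathbb E\bar b^i=r_S$. For $j\in S$, $w_j(\bar b^i)>0$ forces $|u_j^i|\ge|r_j|/2$. By (F3), this has probability at most $2e^{-c_1nr_j^2}$. Thus $\mathbb E\|w(\bar b^i)_S\|\le\sqrt{2W}$.

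Since $r_{S^c}\in\mathbb R^S+\operatorname{span}(r)$, (3) and (F1) give

$$\|b^{i+1}-\bar b^{i+1}\|\le4M\|r_{S^c}\|+4M\|w(\bar b^i)_S\|+\tfrac12\|b^i-\bar b^i\| .$$

Hence $\mathbb E\|b^J-\bar b^J\|\lesssim\sqrt W+2^{-J}$. The bound follows, because $\zeta=\mathbb E(b^J-\bar b^J)-r_{S^c}$. □

*Proof of Lemma 1.* (a) By Bernstein's inequality, outside a design event of probability $Cp^{-2}$, each $(\Sigma^{(k)})^{-1}e_j$ is feasible and has objective value at most $4M$. Now

$$Z_j^{(k)}-\beta_j^{(k)}=m_j^\top X^\top\epsilon/n_k+(e_j-\hat\Sigma m_j)^\top(b-\beta^{(k)}).$$

Given such a design, the first term is sub-Gaussian with variance proxy $C/n_k$. On the event of Lemma 2, the second is at most $\lambda_k\|b-\beta^{(k)}\|_1\lesssim\kappa_k$ in absolute value.

(b) Apply Lemma 3 to sample $k$ with $S=\operatorname{supp}\beta^{(k)}$. Then $W\lesssim1/n_k$, so $\max_j|\zeta_j|\lesssim n_k^{-1/2}$. The good event in that lemma is rotation invariant, so it serves as $\mathcal E_k$ for the original sample. □

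### A.3. Random Grids and Bayes Risk

Below, $g$ denotes an independent standard normal variable or vector.

**Lemma 4** For a grid of scale $t$ and fixed $x$, $Q(x)-x\sim N(0,t^2)$. Suppose $(\xi,1_{\mathcal E})$ is independent of the grid and $\mathbb E[1_{\mathcal E}e^{\xi^2/(2t^2)}]\le B$. Then, for every $\Phi\ge0$,

$$\mathbb E[1_{\mathcal E}\Phi(Q(x+\xi))]\le\sqrt2B\,\mathbb E\Phi(x+\sqrt2tg).$$

*Proof.* Given $\chi$, the error is uniform on $[-t\chi,t\chi]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, which proves the first claim. Let $\varphi_t$ be the $N(0,t^2)$ density. Since $(z-\xi)^2\ge z^2/2-\xi^2$, we have $\varphi_t(z-\xi)\le\sqrt2\varphi_{\sqrt2t}(z)e^{\xi^2/(2t^2)}$. Integrating gives the second claim. □

For a partition $\mathcal P$, put

$$R_{\mathcal P}(t)=\sum_{G\in\mathcal P}\inf_f\sum_{j\in G}\mathbb E\{f(\beta_j+tg)-\beta_j\}^2,\qquad R_{\mathcal P}(\infty)=\operatorname{dist}^2(\beta,V(\mathcal P)).$$

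**Lemma 5** Let $Z=\beta+\zeta+\xi$, with $\zeta$ fixed and $\mathbb Ee^{\xi_j^2/t^2}\le2$ for all $j$. Refine a fixed $\mathcal P$ to $\mathcal P'$ by $Q(Z_j)$, for an independent grid of scale $t$. Then

$$\mathbb E\operatorname{dist}^2(\beta,V(\mathcal P'))\lesssim R_{\mathcal P}(2t)+\|\zeta\|^2 .$$

*Proof.* In a group $G$, take the empirical distribution of $(\beta_j)_{j\in G}$ as prior. Let $\Pi_{y,\sigma}$ be the posterior given an observation $y$ with noise $N(0,\sigma^2)$, and let $f_G(y)$ be the mean of $\Pi_{y,\sqrt2t}$. With $Y_j=Q(Z_j)$, the vector with entries $f_G(Y_j)$ lies in $V(\mathcal P')$. It suffices to bound its error.

If $|\zeta_j|\le t$, Lemma 4 applies to $\zeta_j+\xi_j$ with $B=2e$. These indices contribute at most $CR_{\mathcal P}(\sqrt2t)$.

If $|\zeta_j|>t$, let $Y'=\beta_j+2tg$ and $y_*=2Y_j-Y'$. Completing the square shows that

$$\Pi_{Y_j,\sqrt2t}(du)\propto e^{-(u-y_*)^2/(8t^2)}\,\Pi_{Y',2t}(du).$$

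Reweighting by a decreasing function of $(u-y_*)^2$ cannot increase the mean of $(u-y_*)^2$. Jensen's inequality and two triangle inequalities therefore give

$$|f_G(Y_j)-\beta_j|\le2|y_*-\beta_j|+\Big(\int(u-\beta_j)^2\,\Pi_{Y',2t}(du)\Big)^{1/2}.$$

Here $\mathbb E(y_*-\beta_j)^2\lesssim\zeta_j^2+t^2\le2\zeta_j^2$. A posterior draw has twice the Bayes risk, so the expected integrals, summed over all indices, equal $2R_{\mathcal P}(2t)$. □

**Lemma 6** Let $U$ be a random vector with $\mathbb Ee^{\alpha\|U\|^2}\le B$, where $\alpha>0$. Let $T$ be a square-integrable function of $U$. For all $t$ above a constant depending only on $(\alpha,B)$,

$$\inf_f\mathbb E\{f(U+tg)-T\}^2\ge\tfrac12\operatorname{Var}T .$$

*Proof.* Center $T$, and replace $U$ by $(U-\mathbb EU)/t$. For large $t$, $\mathbb E\|U\|^2e^{\|U\|^2}\le1/4$. By Jensen's inequality, the density of $Y=U+g$ is at least $e^{-\mathbb E\|U\|^2/2}\ge e^{-1/8}$ times the standard normal density. With an independent copy $(T',U')$,

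$$\operatorname{Var}\mathbb E[T\mid Y]\le e^{1/8}\,\mathbb E_g\Big(\mathbb E_U\big[Te^{\langle g,U\rangle-\|U\|^2/2}\big]\Big)^2=e^{1/8}\,\mathbb E\big[TT'(e^{\langle U,U'\rangle}-1)\big].$$

Since $|e^x-1|\le|x|e^{|x|}$, the last expectation is at most $(\mathbb E[|T|\|U\|e^{\|U\|^2/2}])^2$. By Cauchy–Schwarz this is at most $\mathbb ET^2/4$, and $e^{1/8}/4<1/2$. □

The hypothesis of Lemma 6 will be checked as follows. Suppose $\sum_{j\le m}x_j^2\le Bme^{-l}$ and $L\ge1$. Put $\omega_j=1$ if $x_j^2<Ll$, and $\omega_j=e^{-c_1x_j^2/4}$ otherwise. For $\alpha=\min(1/L,c_1/4)$, the inequality $e^u\le1+ue^u$ gives

$$\sum_{j\le m}\omega_je^{\alpha x_j^2}\le m+e^l\sum_{j\le m}x_j^2\le(1+B)m. \tag{4}$$

### A.4. Proof of Theorem 1

*Step 1: selection.* Condition on the retained candidates. Put $x_b=\Gamma(b)\vee3\log p$. The counts in Section 2.4 give $\sum_be^{-x_b}\le p^{-2}$, so there are at most $e^{an}$ candidates. On fold 3, outside an event of probability $Cp^{-2}$, (F1) holds for all $b-\beta$, and all pairs satisfy

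$$|\epsilon^\top X(b-b')|\le2\sqrt{M(x_b+x_{b'})}\,\|X(b-b')\| .$$

Write $\mathcal L(b)=\|X(b-\beta)\|^2$. For a candidate $b$ other than $\hat b$, at most one of the two is the default, so $x_b+x_{\hat b}\le2\{\Gamma(b)+\Gamma(\hat b)\}$. The selection rule then yields

$$\mathcal L(\hat b)+A\Gamma(\hat b)\le\mathcal L(b)+A\Gamma(b)+\tfrac12\{\mathcal L(\hat b)+\mathcal L(b)\}+32M\{\Gamma(b)+\Gamma(\hat b)\}.$$

With $A\ge32M$, every retained $b$ satisfies

$$\|\hat\beta-\beta\|^2\le\|\hat b-\beta\|^2\lesssim\|b-\beta\|^2+\Gamma(b)/n. \tag{5}$$

The loss of $\hat\beta$ never exceeds $4M^2$, and $n_0\le p$. Events of probability $C/p$ therefore add only $O(1/n_0)$ to the risk.

*Step 2: one candidate.* Fix an admissible $\eta$. Choose $t$ in Algorithm 1 with $C_2\eta_k\le t_k\le2C_2\eta_k$. Here $C_2\ge1$ is large enough that Lemma 3 gives $\mathbb Ee^{\xi_j^2/t_0^2}\le2$. Let $\mathcal E$ be the intersection of the $\mathcal E_k$ over $k\ge1$ with $\eta_k<\infty$.

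Steps 4 and 5 will choose a tuning and a set $S$ depending only on $\theta$, the sources and their grids. Let $b$ be the resulting candidate. If it is discarded, the loss of $\hat\beta$ is at most $C(|\mathcal P|+\Gamma)/n$, and we put $W=0$.

If $|\mathcal P'|\le an$, apply (F1) on fold 2 to $V(\mathcal P')+\operatorname{span}(\beta)$. It gives $\|b-\beta\|^2\lesssim\operatorname{dist}^2(\beta,V(\mathcal P'))+\|P\epsilon\|^2/n$, where $P$ projects on $XV(\mathcal P')$. Also $\mathbb E\|P\epsilon\|^2\lesssim|\mathcal P'|$. Hence

$$\mathbb E[1\wedge\|b-\beta\|^2\mid\mathcal P']\lesssim\operatorname{dist}^2(\beta,V(\mathcal P'))+|\mathcal P'|/n. \tag{6}$$

This bound is trivial when $|\mathcal P'|>an$.

*Step 3: approximation error and number of groups.* Any $f$ in the definition of $R$ provides the rule $f(\cdot,Q_1(Z_j^{(1)}),\dots,Q_K(Z_j^{(K)}))$, which is common to all $j$ in a group of $\mathcal P$. Applying Lemma 4 to the independent sources in turn gives, for $u\in(0,\infty]$,

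$$\mathbb E[1_{\mathcal E}R_{\mathcal P}(u)]\lesssim R(u,\sqrt2t_1,\dots,\sqrt2t_K). \tag{7}$$

Next we count the groups of $\mathcal P'$. At most $n_0\|\zeta\|^2$ indices have $|\zeta_j|>t_0$, and each creates at most one group. Consider the other indices in a group $G$ of the partition attaining $D(\eta)$. For finite $t_k$, their values $Z_j^{(k)}$ lie in an interval of length $t_k(3+2Y_k)$, where

$$Y_0=\max_{j\in G}|\xi_j|/t_0,\qquad Y_k=\max_{j\in G}|Z_j^{(k)}-\beta_j^{(k)}|/t_k\quad(k\ge1).$$

This interval meets at most $2+(3+2Y_k)/(2\chi_k)$ cells of $Q_k$. On the good events, a union bound shows that $Y_k$ has expectation $O(\sqrt{\log(e|G|)})$. Also $\mathbb E\chi_k^{-1}<\infty$.

Multiply these cell counts, integrate over the target first and then over the independent sources, and sum over $G$. On the good events, $|\mathcal P'|$ has expectation at most $CD(\eta)$ plus that of $n_0\|\zeta\|^2$. Omitting the target factor gives $\mathbb E[1_{\mathcal E}|\mathcal P|]\lesssim D(\eta)$.

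Combining these counts with (5)–(7) and Lemmas 3 and 5,

$$\mathbb E\|\hat\beta-\beta\|^2\lesssim R(C\eta)+D(\eta)/n+\mathbb E[1_{\mathcal E}(W+\Gamma/n)]. \tag{8}$$

If $\eta_0=\infty$, then $\mathcal P'=\mathcal P$, Lemmas 3 and 5 are not needed, and (8) holds with $W=0$. The basic tuning then proves (i) and (ii). Assume from now on that $\eta_0<\infty$.

*Step 4: proof of (i).* Take the basic tuning. Let $x_{j0}=\sqrt n\beta_j$, $L=4\gamma^2A$ and $S=F\cup\{j:x_{j0}^2\ge L\ell_*\}$. Let $\omega_{j0}$ be the weights in (4) with $l=\ell_*$. Since $\tau_j=0$ on $F$,

$$W\le\sum_{j\notin F}\omega_{j0}\beta_j^2.$$

Also $\sum_jx_{j0}^2\le(2M^2/a)pe^{-\ell_*}$, so (4) gives $\sum_j\omega_{j0}e^{\alpha x_{j0}^2}\lesssim p$.

For a source with $\eta_k<\infty$, put $x_{jk}=\beta_j^{(k)}/\eta_k$. Suppose $|x_{jk}|\ge4$ and $j\notin F$. Then either $|Z_j^{(k)}|\le|\beta_j^{(k)}|/2$, or at least $q$ indices $i$ have $|Z_i^{(k)}|>|\beta_j^{(k)}|/2$. In the second case, *(A4)* shows that at least $q/2$ indices have error above $|\beta_j^{(k)}|/4$. Markov's inequality gives

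$$\mathbb P(\mathcal E,\ j\notin F)\le2e^{-x_{jk}^2/4}+(4p/q)e^{-x_{jk}^2/16}\le(6p/q)e^{-x_{jk}^2/16}.$$

Let $\omega_{jk}$ be the minimum of this bound and $1$ when $|x_{jk}|\ge4$, and let $\omega_{jk}=1$ otherwise. By *(A4)*, $\sum_j\omega_{jk}e^{x_{jk}^2/16}\le ep+3p$.

Put $\omega_j=\min_k\omega_{jk}$, where $k$ ranges over the finite entries of $\eta$. Then $\mathbb E[1_{\mathcal E}W]\le\sum_j\omega_j\beta_j^2$. At least $p/2-Kq/2\ge p/4$ indices have $\beta_j=0$ and $\omega_j=1$.

Draw $j$ with probability proportional to $\omega_j$, and set $U=(x_{jk})_k$ and $T=\beta_j$. The preceding bounds and $\|U\|^2\le(K+1)\max_kU_k^2$ give $\mathbb Ee^{c\|U\|^2}\le C$. Since $\mathbb P(T=0)\ge1/4$, Cauchy–Schwarz gives $\operatorname{Var}T\ge\mathbb ET^2/4$. By Lemma 6 and $\omega_j\le1$,

$$\sum_j\omega_j\beta_j^2\le8R(Cn^{-1/2},C\eta_1,\dots,C\eta_K).$$

Inserting this and $\Gamma=3\log p$ in (8) proves (i).

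*Step 5: proof of (ii).* We may assume $|\mathcal P|\le an$, since otherwise the discarded basic candidate can be used in Step 2. For $G\in\mathcal P$, let $\bar\beta_G$ be the mean of $\beta$ on $G$. Put

$$x_j=\sqrt n(\beta_j-\bar\beta_G),\qquad E_G=1+\sum_{j\in G}x_j^2,\qquad a'=a/(2M^2).$$

Let $\ell_G$ be the least nonnegative integer with $|G|e^{-\ell_G}\le a'E_G$. Then $\ell_G\le2\log p$. Since $\sum_GE_G\le2M^2n$, these levels satisfy $\sum_je^{-\ell_j}\le an$.

If $\ell_G=0$, put all of $G$ in $S$ and set $\mu_G=\bar\beta_G$. This group contributes nothing to $W$.

If $\ell_G\ge1$, minimality gives $\sum_Gx_j^2\le(e/a')|G|e^{-\ell_G}\le|G|/a'$. Use the weights of (4) with $l=\ell_G$ and $L=16\max(\gamma^2A,1/a')$, and put the indices with $x_j^2\ge L\ell_G$ in $S$. By Markov's inequality, $\sum_G\omega_j\ge|G|/2$. The $\omega$-weighted mean $\mu_G$ of $\beta$ on $G$ therefore satisfies

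$$n(\mu_G-\bar\beta_G)^2\le\frac2{|G|}\sum_{j\in G}x_j^2\le\frac2{a'} .$$

In both cases, let $o_G$ be $\mu_G$ rounded to $p^{-1}\mathbb Z$. The first inequality in the display gives $\|r\|\le M+\sqrt2M+1\le4M$. The second gives $\sqrt n|o_G-\bar\beta_G|\le2/\sqrt{a'}$. Hence, for $j\in S\cap G$ with $\ell_G\ge1$,

$$\sqrt n|r_j|\ge|x_j|/2\ge2\gamma\sqrt{A\ell_G}.$$

So Lemma 3 applies, and such a group contributes to $W$ at most

$$\sum_{j\in G}\omega_jr_j^2\le\sum_{j\in G}\omega_j(\beta_j-\mu_G)^2+|G|/p^2 .$$

Apply (4) and Lemma 6 within each group, drawing $j$ with probability proportional to $\omega_j$. This gives $W\le2R_{\mathcal P}(Cn^{-1/2})+1/p$. Now (7), (8) and $\mathbb E[1_{\mathcal E}\Gamma]\lesssim D(\eta)\log p$ prove (ii).

*Step 6: proof of (iii).* Let $\Delta$ denote the claimed rate, and let $u$ be the error of the source Lasso. We have $H_1=\sum_j(|\beta_j^{(1)}|\wedge\lambda_1)\le s\lambda_1+CH$. Considering $H\le s\lambda_1$ and $H>s\lambda_1$ separately, Lemma 2 gives $\|u\|^2\lesssim\lambda_1H_1\wedge H_1^2\lesssim\Delta$.

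On fold 1, apply Lemma 2 with $b^*=\delta$ and $f=-Xu$. By (F1), $\|f\|^2/n\le4M\|u\|^2$. The default thus has squared estimation error and fold-1 prediction error $O(\Delta)$. It is independent of the remaining target rows, so (F1) extends the prediction bound to $X^{(0)}$. By (5), $\|\hat\beta-\beta\|^2\le\|\hat b-\beta\|^2\lesssim\Delta$.

Every other retained candidate lies in $V(\mathcal P)+\mathbb R^T$ for a light $T$, because its offset is constant on groups. Adding $\operatorname{span}(\beta)$ gives at most $e^{3an}$ subspaces of dimension at most $4an$. This family does not depend on the target sample. By (F1), $\|X^{(0)}(\hat b-\beta)\|^2/n_0\lesssim\Delta$, whichever candidate is selected.

Finally, if $\hat\beta=\varrho\hat b$ with $\varrho<1$, then $\hat\beta-\beta=\varrho(\hat b-\beta)-(1-\varrho)\beta$ and $(1-\varrho)\|\beta\|\le\|\hat b\|-M\le\|\hat b-\beta\|$. Applying (F1) to $\beta$ shows that the projection preserves the prediction bound. The exceptional probabilities total at most $Cp^{-2}\le1/p$. □

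### A.5. Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* (i) Put $\mu_i=(M\sqrt{n_k}\beta_i^{(k)})_{k=0}^K$, and fix an estimator $\tilde\beta$. Let $P_i$ be the law of $\tilde\beta_{\pi(i)}$ when $\pi$ is uniform and the data come from $\theta^\pi$. The average risk is $\sum_ir_i$, where $r_i=\int(u-\beta_i)^2P_i(du)$.

Exchanging rows $i$ and $l$ changes the data law by Kullback–Leibler divergence at most

$$\frac{M^2}2\sum_k2n_k(\beta_i^{(k)}-\beta_l^{(k)})^2=\|\mu_i-\mu_l\|^2 .$$

Couple $\pi$ with $\pi'=\pi\circ(i\ l)$, so that $\pi'(l)=\pi(i)$. Convexity and data processing give $\mathrm{KL}(P_l\|P_i)\le\|\mu_i-\mu_l\|^2$.

Let $m_l$ be a median of $P_l$. The set $B=\{u:|u-\beta_i|\ge|m_l-\beta_i|\}$ has $P_l(B)\ge1/2$. Data processing gives $\mathrm{KL}(P_l\|P_i)\ge\frac12\log\{1/P_i(B)\}-\log2$. Therefore, for all $i,l$,

$$r_i\ge\tfrac14(m_l-\beta_i)^2e^{-2\|\mu_i-\mu_l\|^2}.$$

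For $z\in\mathbb R^{K+1}$, let $\mu_{l(z)}$ be a nearest point to $z$ among the $\mu_l$, and put $f(z)=m_{l(z)}$. Since $\|\mu_i-\mu_{l(z)}\|\le2\|z-\mu_i\|$,

$$r_i\ge\tfrac14\{f(z)-\beta_i\}^2e^{-8\|z-\mu_i\|^2}\qquad\text{for all }z.$$

Integrating against $N(\mu_i,I/9)$ gives $r_i\ge\frac14(3/5)^{K+1}\mathbb E\{f(\mu_i+g/5)-\beta_i\}^2$. The same $f$ serves for all $i$, so summing proves (i).

(ii) For $j\le N$, let $\beta_j=\pm n_0^{-1/2}$ and $\beta_j^{(1)}=jB$. Set all other coefficients to zero. The bound on $D$ is immediate. As $B\to\infty$, the noisy source value identifies the row, so $R(L\nu)\to0$ for each sign vector. Changing one sign gives divergence at most $2M^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives minimax risk at least $cN/n_0$. □

*Proof of Corollary 1.* Apply Theorem 1 with $\eta_k=\rho_k$. Since $\nu\le\eta\le C\nu$, we have $D(\eta)\le D(\nu)$, and *(A4)* at $\nu$ implies *(A4)* at $\eta$. For small $c$, each entry of $C\eta$ is at most $(5M\sqrt{\lfloor cn_k\rfloor})^{-1}$. Monotonicity of $R$ and Theorem 2(i) finish the proof. □

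*Proof of Corollary 2.* In each case we choose $\eta$ and $f$ in Theorem 1(i).

(a) Take $\eta=(n_0^{-1/2},\infty)$. Soft thresholding at $\sqrt{2\log(ep/s)}$ noise standard deviations gives $R(C\eta)\lesssim s\log(ep/s)/n_0$. Also $D\le s+\log(ep)\le2s\log(ep/s)$.

(b) Take $\eta=(n_0^{-1/2},\rho_1)$. Let $v$ be the smallest nonzero source magnitude, and put $f(z)=z_01\{|z_1|>v/2\}$. The indicator errs with probability at most $p^{-2}$, so $R(C\eta)\lesssim s/n_0$. Also $D\le s+\log(ep)$.

(c) With the same $\eta$, take $f(z)=v1\{z_0\wedge z_1>v/2\}$. Then

$$R(C\eta)\lesssim sv^2e^{-cn_0v^2}+pv^2e^{-cv^2/\rho_1^2}\lesssim1/n_0.$$

There are at most three distinct rows, so $D\le3\log(ep)$.

(d) Take $\eta=(\infty,s^{-1/2}(\log p/n_0)^{1/3})$. Let $f(z_1)$ be $\psi$ evaluated at the nearest point of $\{0\}\cup[s^{-1/2},2s^{-1/2}]$. Each coordinate is assigned to the wrong one of these two pieces with probability at most $2\exp\{-c(n_0/\log p)^{2/3}\}\le p^{-2}$. Hence $R(C\eta)\lesssim s\eta_1^2+1/p\lesssim(\log p/n_0)^{2/3}$. Covering the interval by pieces of length $\eta_1$ gives $D\lesssim(n_0/\log p)^{1/3}\log p$. □
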